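# Silvescu's Fourier neural network versus standard networks: a width gap of exp(d^{1/2+o(1)}) for bounded functions of Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neurons of Silvescu's Fourier Neural Network (FNN) are products of cosines. Its known error bound applies to functions with an integrable Fourier transform, which standard two-layer networks approximate as well. We determine how much more it can do for bounded targets, standard Gaussian inputs in dimension $d$, mean square error and unrestricted weights. If $n$ Silvescu neurons approximate a function bounded by 1 with error $\delta$, then the function lies within $\sqrt2\,\delta+\varepsilon$ of one whose Fourier norm is $\exp(O(\sqrt d\,\log^{3/2}(2nd/\varepsilon)))$. In the other direction, a bounded radial function is approximated to any fixed accuracy by $O(\sqrt d)$ Silvescu neurons, but requires $\exp(\Omega(\sqrt d\log d))$ standard neurons with arbitrary square-integrable activations. So, at polynomial width and fixed accuracy, the largest advantage of Silvescu's network is $\exp(d^{1/2+o(1)})$. We also prove an exponential lower bound on the width of Silvescu's network itself.

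**KEYWORDS**

approximation error, converse theorem, Fourier, lower bounds, neural networks

## 1 | INTRODUCTION

A standard neuron applies an activation to a weighted sum of the inputs. Silvescu [1] proposed a neuron that instead multiplies $d$ cosines, one for each input. Zhumekenov, Takhanov, Castro and Assylbekov [2] proved that $n$ such neurons approximate a function of Fourier norm at most $C$ with squared error at most $C^24^{d-1}/n$. They went on to look for classes of functions that the network approximates, and they asked for lower bounds.

Standard cosine networks approximate the same functions with squared error $C^2/n$. This leaves open whether the product architecture gains anything and, if it does, how large the gain can be.

We answer both questions for bounded functions of Gaussian inputs. The gain can be as large as $\exp(\Omega(\sqrt d\log d))$. For networks of polynomial width it is never larger than $\exp(O(\sqrt d\log^{3/2}d))$. The second statement is the main result. It is a converse to the theorem of Reference [2], and it assumes nothing about the smoothness of the target or the size of the weights and frequencies.

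## 2 | OVERVIEW

### 2.1 | General model

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L_2(\gamma)$. We compare three families of networks:

$$\sum_{k=1}^n c_k\prod_{j=1}^d\cos(a_{kj}x_j+b_{kj}),\qquad \sum_{k=1}^m c_k\cos(w_k\cdot x+b_k),\qquad \sum_{k=1}^m\sigma_k(w_k\cdot x).$$

All parameters are arbitrary real numbers. In the third family each neuron has its own activation, and we require only that each term belongs to $L_2(\gamma)$. The distances from $f$ to the three families are denoted by $E_n^{\rm Silv}(f)$, $E_m^{\cos}(f)$ and $E_m^{\rm ridge}(f)$.

If $h(x)=\int e^{iw\cdot x}\nu(dw)$ for a finite complex measure $\nu$, the Fourier norm $\|h\|_\Gamma$ is the total variation of $\nu$. The class $\Gamma_C$ consists of the real functions with $\|h\|_\Gamma\le C$.

The letters $K$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line.

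### 2.2 | Existing results

The sampling argument of Maurey, Jones and Barron [3, 4], reproduced in Reference [2, Lemma 2], gives

$$E_m^{\rm ridge}(h)\le E_m^{\cos}(h)\le C/\sqrt m\qquad(h\in\Gamma_C).\tag{1}$$

The sine of a sum of $d$ variables is a linear combination of $d$ products of shifted sines [5, 6]. Hence $E_{dm}^{\rm Silv}\le E_m^{\cos}$, and Silvescu's network never needs more than $d$ times as many neurons as a cosine network.

Oscillating radial functions have been known to be hard for standard two-layer networks since the work of Eldan and Shamir [7]. Bortolotto, Ganacim and Oliveira [8] treated Gaussian inputs under a bound on the norms of the neurons. Zhu and Ren [9] report that this restriction was later removed, and they prove further separations for product distributions. In these works the efficient network has a second hidden layer. Our lower bound for ridge networks is of the same kind, and we include its short proof because we need the exponent.

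### 2.3 | Discussion

The exponent $\sqrt d$ arises as follows. Through cancellation, a few Silvescu neurons can imitate a product of cosines with complex parameters. Such a product matters for a bounded target only if its factors have nearly constant modulus. For $a^2=-2it$,

$$\cos(ax)=\exp\big(itx^2+t^2x^4/3+\cdots\big).$$

The modulus is constant up to order $t^2$, whereas the distance from a plane wave has order $t$. Over $d$ coordinates the first deviation is harmless as long as $dt^4$ stays bounded. The second then adds up to $dt^2\approx\sqrt d$. The proof of Theorem 1 shows that, up to logarithms, no cancellation achieves more.

Several tools have antecedents. Lemmas 1 and 2 use the two-copy product test of Harrow and Montanaro [10]. They are related to the inverse theorem for the swap norm of Bhangale, Khot, Liu and Minzer [11] and to the almost product states of Renner [12]. Lemma 3 is a rank argument in the tradition of Nisan and Wigderson [13]; a tensor product of $2\times2$ tests is also used, for ridge functions, in Reference [9]. Lemma 4 is a stability statement for the cosine functional equation (compare Reference [14]), and its last step is the Fourier argument from linearity testing [15]. All four lemmas are proved below.

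## 3 | MAIN RESULTS

### 3.1 | Propositions

**Theorem 1.** *Let $f:\mathbb R^d\to[-1,1]$ be measurable, $n\ge1$ and $0<\varepsilon<1$. There exists $h\in\Gamma_C$ such that*

$$\|f-h\|\le\sqrt2\,E_n^{\rm Silv}(f)+\varepsilon,\qquad \log C\le K\sqrt d\,\log^{3/2}\frac{2nd}{\varepsilon}.$$

*In particular, $E_m^{\cos}(f)\le\sqrt2\,E_n^{\rm Silv}(f)+2\varepsilon$ for $m\ge C^2/\varepsilon^2$.*

The next two theorems show that the factor $\sqrt d$ is necessary.

**Theorem 2.** *Let $f\in L_2(\gamma)$ be real and radial, with weak gradient in $L_2(\gamma)$. For every $n\ge1$,*

$$E_n^{\rm Silv}(f)^2\le\max\Big\{\frac1{2n},\frac1{\sqrt d}\Big\}\int|\nabla f|^2d\gamma .$$

**Theorem 3.** *Let $f_t(x)=\cos(t|x|^2)$ with $0<t\le1/2$. For all $m,n\ge1$,*

$$E_m^{\rm ridge}(f_t)^2\ge\frac12-\frac1d-2e^{-t^2d/16}-md^2(2t^2)^{t^2d/4},\tag{2}$$

$$E_n^{\rm Silv}(f_t)^2\ge\frac12-2n\,e^{-\kappa t^4d}.\tag{3}$$

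The bound (3) cannot come from the usual ranks across partitions of the variables, since $f_t$ is a sum of two complex products.

**Corollary.** *Fix $q\ge1$ and let $\sqrt d\le n\le d^q$. Consider all $f$ with $|f|\le1$ and $E_n^{\rm Silv}(f)\le1/4$. Let $m^*$ be the least $m$ for which all of them satisfy $E_m^{\rm ridge}(f)\le1/2$. For all sufficiently large $d$,*

$$\kappa\sqrt d\,\log d\le\log m^*\le Kq^{3/2}\sqrt d\,\log^{3/2}d .$$

*The same bounds hold with cosine networks in place of ridge networks. They also hold for the infimum of those $C$ for which all these functions lie within $1/2$ of $\Gamma_C$.*

### 3.2 | Proof

We prove Theorem 1 here and the other statements in Section 4.

Functions may now be complex, and $\langle f,g\rangle=\int f\bar g\,d\gamma$. We write $L_2(\gamma)=H^{\otimes d}$, where $H$ is the space for one Gaussian variable. A *complex network* of width $n$ is a complex linear combination of $n$ Silvescu neurons. The operator $h\mapsto\langle h,v\rangle v$ is written $vv^*$. We repeatedly use that inequalities between positive operators are preserved by tensor products.

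A *center* is a tuple $p=(p_1,\dots,p_d)$ of unit vectors in $H$. For a set $S$ of coordinates, $x_S$ and $\gamma_S$ denote the corresponding variables and measure, and $p_S=\prod_{j\in S}p_j(x_j)$. Put

$$N_p=\sum_{j=1}^d(I-p_jp_j^*),\qquad[\chi]_{p,\theta}=\langle\theta^{N_p}\chi,\chi\rangle\quad(\theta>0),$$

where the $j$th projection acts on $x_j$. Thus $N_p$ counts the coordinates in which a function departs from $p$. The Cauchy–Schwarz inequality gives

$$|\langle\chi,\psi\rangle|^2\le[\chi]_{p,\theta}\,[\psi]_{p,1/\theta}.\tag{4}$$

Expanding $\theta^{N_p}=\bigotimes_j(\theta I+(1-\theta)p_jp_j^*)$ gives

$$[\chi]_{p,\theta}=\sum_S\theta^{d-|S|}(1-\theta)^{|S|}\Big\|\int\chi\,\bar p_S\,d\gamma_S\Big\|^2.\tag{5}$$

For two centers $p,p'$ and $0<\theta\le1$, we have

$$[\chi]_{p',1+\theta/2}\le\exp\Big(\sum_j\|p_j-p_j'\|^2\Big)\,[\chi]_{p,1+\theta}.\tag{6}$$

To see this, let $Q=I-p_jp_j^*$, $Q'=I-p_j'p_j'^*$ and $\rho=\|p_j-p_j'\|$. Then $\|Q'v\|\le\|Qv\|+\rho\|v\|$, so $Q'\le2Q+2\rho^2I$. Hence $I+\frac\theta2Q'\le(1+\rho^2)(I+\theta Q)$, and we take the tensor product over $j$.

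On two copies of the space, let $X_j$ exchange the two copies of $x_j$, and let $X_S=\prod_{j\in S}X_j$. View $\chi$ as a kernel in $x_S$ and the remaining variables, with singular values $s_l$. Its singular value decomposition shows that

$$\langle X_S\chi^{\otimes2},\chi^{\otimes2}\rangle=\sum_ls_l^4.\tag{7}$$

For a unit vector $\chi$ define

$$M(\chi)=\Big\langle\prod_j\frac{3I-X_j}2\,\chi^{\otimes2},\chi^{\otimes2}\Big\rangle,$$

with the product over the variables of $\chi$. This quantity is multiplicative for products of functions of disjoint sets of variables.

**Lemma 1.** *Every unit vector $\chi$ has a center $p$ with $[\chi]_{p,5/4}\le M(\chi)^3$.*

*Proof.* Let $p_j$ be a leading singular function of $\chi$ for $S=\{j\}$. Put $\mathcal N=\sum_j(I-X_j)/2$, so that $M(\chi)=\langle2^{\mathcal N}\chi^{\otimes2},\chi^{\otimes2}\rangle$. Since $s_1^2\ge\sum s_l^4$, Equation (7) and Jensen's inequality give

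$$\langle N_p\chi,\chi\rangle\le2\langle\mathcal N\chi^{\otimes2},\chi^{\otimes2}\rangle\le2\log_2M(\chi).$$

By Jensen's inequality again, $[\chi]_{p,1/2}\ge M(\chi)^{-2}$.

With $Q=I-p_jp_j^*$, the following inequality holds on $H\otimes H$:

$$(I+Q/4)\otimes(I-Q/2)\le(3I-X_j)/2.$$

Indeed, both sides equal 1 on $p_j\otimes p_j$. On $p_j^\perp\otimes p_j^\perp$ the left side is $5/8$ and the right side is at least 1. On the span of $v\otimes p_j$ and $p_j\otimes v$, where $v\perp p_j$, the difference is the positive semidefinite matrix $\begin{pmatrix}1/4&-1/2\\-1/2&1\end{pmatrix}$.

Taking the tensor product over $j$ yields $[\chi]_{p,5/4}[\chi]_{p,1/2}\le M(\chi)$. ■

The next lemma replaces arbitrarily large weights by moderate ones.

**Lemma 2.** *Let $g$ be a Silvescu network of width $n$ with $\|g\|\le1$, let $0<\varepsilon<1$, and put $\tau=\varepsilon^4/(48n^2)$. There are at most $n^4$ unit vectors $\chi_i$, with centers $p^i$ and coefficients $c_i$, such that*

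$$\Big\|g-\sum_ic_i\chi_i\Big\|\le\varepsilon,\qquad\sum_i|c_i|\le\tau^{-2},\qquad[\chi_i]_{p^i,5/4}\le\tau^{-6}.$$

*Each $\chi_i$ is a complex network of width $n^2$. In each variable it uses only the cosines that $g$ uses in that variable.*

*Proof.* We may assume $\|g\|=1$. For a set $S$, let $V_S$ be the complex span of the $n$ partial products $\prod_{j\in S}\cos(a_{kj}x_j+b_{kj})$. Let $\xi_j$ be independent standard complex Gaussian vectors in $V_{\{j\}}$. Then $\mathbb E(\xi_j\xi_j^*)^{\otimes2}=I+X_j$ on $V_{\{j\}}^{\otimes2}$.

For a partition $(A,B)$ of the coordinates, put $g_\xi=\int g\,\bar\xi_A\,d\gamma_A\in V_B$. Let $\nu_B$ be the image of the measure $2^{-|A|}\|g_\xi\|^4d\mathbb P$ under $\xi\mapsto g_\xi/\|g_\xi\|$. For every bounded operator $Y$ on the two copies of the variables in $B$,

$$\int\langle Y\phi^{\otimes2},\phi^{\otimes2}\rangle\,\nu_B(d\phi)=\Big\langle Y\prod_{j\in A}\frac{I+X_j}2\,g^{\otimes2},g^{\otimes2}\Big\rangle.\tag{8}$$

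In particular, $\nu_B$ has mass at most 1. Define $\nu_A$ symmetrically.

The average of $(I+X_j)/2$ and $(3I-X_j)/2$ is $I$. By Equation (8), the mean of $\int M\,d\nu_B$ over all partitions is therefore 1. Fix a partition with $\int M\,d\nu_A+\int M\,d\nu_B\le2$. Then $\nu_B\{M>1/\tau\}\le2\tau$.

Consider the operator

$$\Sigma_B=\int_{\{M\le1/\tau\}}\phi\phi^*\,\nu_B(d\phi)$$

on $V_B$, and let $Q_B$ project onto its eigenvectors with eigenvalues below $\tau$. Since $\dim V_B\le n$,

$$\int\|Q_B\phi\|^4\,\nu_B(d\phi)\le n\tau+2\tau\le3n\tau.$$

By Equation (8) with $Y=Q_B\otimes Q_B$, the left side is the average over $S\subset A$ of $\langle X_S(Q_Bg)^{\otimes2},(Q_Bg)^{\otimes2}\rangle$. For each such $S$, the kernel $Q_Bg$ has rank at most $n$. By Equation (7), every term is then at least $\|Q_Bg\|^4/n$. Hence $\|Q_Bg\|\le(3n^2\tau)^{1/4}=\varepsilon/2$. The same holds for $A$.

It follows that $g'=(I-Q_A)(I-Q_B)g$ is within $\varepsilon$ of $g$. Moreover, $g'=(\Sigma_A\otimes\Sigma_B)y$ for some $y$ with $\|y\|\le\tau^{-2}$.

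By Carathéodory's theorem for cones, $\Sigma_B=\sum_{k\le n^2}\omega_k\phi_k\phi_k^*$. Here the $\phi_k\in V_B$ are unit vectors with $M(\phi_k)\le1/\tau$, and $\omega_k\ge0$. Taking traces gives $\sum\omega_k\le1$. Write $\Sigma_A$ in the same way with $\omega_l'$ and $\phi_l'$. Then

$$g'=\sum_{k,l}\omega_l'\omega_k\,\langle y,\phi_l'\otimes\phi_k\rangle\;\phi_l'\otimes\phi_k .$$

The vectors $\phi_l'\otimes\phi_k$ lie in $V_A\otimes V_B$ and have $M\le\tau^{-2}$. Lemma 1 supplies their centers. ■

So far we have used only that the neurons are products. We now use that every cosine is an eigenfunction of

$$U_sv(x)=\tfrac12\big(v(x+s)+v(x-s)\big).$$

For a Borel function $u$ with $|u|\equiv1$, put $\lambda_s=\langle U_su,u\rangle$, so that $|\lambda_s|\le1$. Define the *defect* of $u$ by

$$\eta(u)=\sup_{0<s\le1}\int_{\mathbb R}|U_su-\lambda_su|\,e^{-3x^2/8}dx .$$

**Lemma 3.** *Let $u$ be a center with $|u_j|\equiv1$ for all $j$, and let $g$ be a complex network of width $n$. Then*

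$$|\langle g,u_1\otimes\dots\otimes u_d\rangle|^2\le n\|g\|^2\prod_j\big(1-\kappa\,\eta(u_j)^2\big),\tag{9}$$

*and, for $0<\theta<1$,*

$$[g]_{u,\theta}\le n\|g\|^2\exp\Big(-\kappa(1-\theta)\sum_j\eta(u_j)^2\Big).\tag{10}$$

*Proof.* Consider one coordinate and drop the index $j$. We construct a linear map $T:H\to\mathbb C^{2\times2}$ and a number $\beta\in[0,1]$ with three properties:

(a) $T(v)$ has rank at most one whenever $v$ is a cosine.

(b) $\langle v,u\rangle=T_{11}(v)+\beta T_{22}(v)$ for all $v\in H$.

(c) $\|T(v)\|_F^2\le(1-\kappa\eta(u)^2)\|v\|^2$ for all $v\in H$, where $\|\cdot\|_F$ is the Frobenius norm.

Choose $s$ attaining at least half of the supremum in $\eta(u)$. Let $D=U_s-\lambda_sI$, so that $\langle Du,u\rangle=0$. The formal adjoint of $D$ is

$$D^*z(x)=\tfrac12e^{-s^2/2}\big(e^{sx}z(x-s)+e^{-sx}z(x+s)\big)-\bar\lambda_sz(x).$$

Let $z$ be the projection onto $u^\perp$ of $e^{x^2/8}Du/|Du|$, with the quotient set to zero where $Du=0$. The functions $z$, $D^*z$, $D^{*2}z$ and $D^*u$ are bounded by $Ke^{x^2/8+K|x|}$. Their norms in $H$ are therefore at most $K$. This growth bound also justifies moving $D$ across an inner product with a bounded function. The number $\mu=\langle Du,z\rangle$ satisfies $\eta(u)/6\le\mu\le K$.

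Let $b>0$ be a small absolute constant. Put $\beta=b^2\mu$, $u_0=u-\beta b^2D^*z$ and

$$T(v)=\begin{pmatrix}\langle v,u_0\rangle&b\langle v,z\rangle\\ b\langle v,D^*u_0\rangle&b^2\langle v,D^*z\rangle\end{pmatrix}.$$

If $v$ is a cosine, then $Dv$ is a multiple of $v$, and the second row is a multiple of the first. This proves (a). Property (b) follows from the definition of $u_0$.

For (c), write $v=\alpha u+v'$ with $v'\perp u$. Then $T_{22}=\beta\alpha+y$ with $|y|\le Kb^2\|v'\|$, and $T_{11}=(1-\beta^2)\alpha-\beta y$. Hence

$$|T_{11}|^2+|T_{22}|^2=(1-\beta^2+\beta^4)|\alpha|^2+2\beta^3\operatorname{Re}(\alpha\bar y)+(1+\beta^2)|y|^2.$$

Both $z$ and $D^*u$ are orthogonal to $u$, so

$$|T_{12}|\le Kb\|v'\|,\qquad|T_{21}|\le Kb\|v'\|+Kb^3\beta\|v\|.$$

Use $2\beta^3|\alpha y|\le\beta^6|\alpha|^2+|y|^2$ and $\beta\le Kb^2$. For small enough $b$ we obtain

$$\|T(v)\|_F^2\le(1-\beta^2/2)|\alpha|^2+\tfrac12\|v'\|^2\le(1-\beta^2/2)\|v\|^2,$$

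which proves (c).

Now let $\mathbf T$ be the tensor product of these maps over all coordinates. By (a), the matrix $\mathbf T(g)$ has rank at most $n$. By (b), the inner product in Equation (9) is the trace of the product of $\mathbf T(g)$ with the contraction $\bigotimes_j\operatorname{diag}(1,\beta_j)$. Its modulus is at most $\sqrt n\,\|\mathbf T(g)\|_F$, and (c) gives Equation (9).

Fixing the variables outside a set $S$ leaves a complex network of width $n$. Applying Equation (9) to it and integrating, we get

$$\Big\|\int g\,\bar u_S\,d\gamma_S\Big\|^2\le n\|g\|^2\prod_{j\in S}\big(1-\kappa\eta(u_j)^2\big).$$

Substitution in Equation (5) gives Equation (10). ■

**Lemma 4.** *If $|u|\equiv1$, there are real numbers $w,\varphi$ with $\|u-e^{i(wx+\varphi)}\|^2\le K\eta(u)$.*

*Proof.* We may assume that $\eta=\eta(u)$ is below a small absolute constant. Put

$$r_s=|U_su-\lambda_su|\le2,\qquad\Delta_s(x)=u(x+s)\,u(x-s)\,\overline{u(x)}^{\,2}.$$

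Since $2/5>3/8$, we have $\int r_s(x+y)e^{-2x^2/5}dx\le K\eta$ whenever $|y|\le1$. We first show that

$$\int|\Delta_s-1|^2e^{-2x^2/5}dx\le K\eta\qquad(0<s\le1).\tag{11}$$

Let $P(x)=u(x+s)\overline{u(x)}$. Then $\Delta_s(x)=P(x)\overline{P(x-s)}$ and

$$\big|P(x)+\overline{P(x-s)}-2\lambda_s\big|=2r_s(x).\tag{12}$$

Since $|P|=1$, this identity at $x$ and at $x+s$ shows that both $|2\lambda_s-P(x)|^2$ and $|2\lambda_s-\overline{P(x)}|^2$ are within $K(r_s(x)+r_s(x+s))$ of 1. Subtracting them gives

$$|\operatorname{Im}\lambda_s\cdot\operatorname{Im}P(x)|\le K\big(r_s(x)+r_s(x+s)\big).$$

Take imaginary parts inside Equation (12), multiply by $\operatorname{Im}\lambda_s$, and use the last bound at $x$ and at $x-s$. This gives

$$(\operatorname{Im}\lambda_s)^2\le K\big(r_s(x-s)+r_s(x)+r_s(x+s)\big).$$

After integration, $(\operatorname{Im}\lambda_s)^2\le K\eta$.

Numbers $y,y'$ of modulus one satisfy $yy'\,\overline{(y+y')}=y+y'$. Equation (12) therefore gives $|\bar\lambda_s\Delta_s-\lambda_s|\le2r_s$, and so

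$$|\lambda_s|\,|\Delta_s-1|\le2r_s+2|\operatorname{Im}\lambda_s|.$$

If $|\lambda_s|\ge1/3$, then $|\Delta_s-1|^2\le K(r_s+\eta)$, and Equation (11) follows.

Suppose instead that $|\lambda_s|<1/3$. The identity $U_s=2U_{s/2}^2-I$ gives $|\lambda_s-2\lambda_{s/2}^2+1|\le K\eta$, so $|\lambda_{s/2}|\ge1/3$. Now Equation (11) follows from the pointwise bound for $\Delta_{s/2}$ and the identity

$$\Delta_s(x)=\Delta_{s/2}(x+s/2)\,\Delta_{s/2}(x)^2\,\Delta_{s/2}(x-s/2).$$

From here on we use only Equation (11), which is unchanged when $u$ is multiplied by a plane wave. Take $P(x)=u(x+1)\overline{u(x)}$. For $x,y\in(0,1)$,

$$P(x)\overline{P(y)}=\Delta_a(c)\,\overline{\Delta_{1-a}(c)},\qquad a=\frac{1+x-y}2,\quad c=\frac{1+x+y}2 .$$

Thus $\int_0^1\!\int_0^1|P(x)-P(y)|^2dx\,dy\le K\eta$. After multiplying $u$ by a suitable plane wave, we may assume $\int_0^1|P-1|^2dx\le K\eta$.

Let $v$ be the 1-periodic function that equals $u$ on $[0,1)$. The recurrence $P(x)=P(x-1)\Delta_1(x)$ gives, for $x\in[0,1)$ and $k\in\mathbb Z$,

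$$|u(x+k)-u(x)|\le|k|\Big(|P(x)-1|+\sum_{|l|\le|k|}|\Delta_1(x+l)-1|\Big).$$

Consequently,

$$\int_k^{k+1}|u-v|^2dx\le K\eta\,(1+|k|)^4e^{2(|k|+1)^2/5}.$$

Since $2/5<1/2$, summing against the Gaussian density gives $\|u-v\|^2\le K\eta$.

The same estimate on $[-1,2]$ allows us to replace $u$ by $v$ in Equation (11) for $x\in[0,1]$. In terms of the Fourier coefficients of $v$, we have $\int_0^1v(x+s)v(x-s)\,ds=\sum_k\hat v(k)^2e^{4\pi ikx}$. Hence

$$1-K\eta\le\operatorname{Re}\int_0^1\!\!\int_0^1v(x+s)v(x-s)\overline{v(x)}^{\,2}\,ds\,dx\le\Big(\sum_k|\hat v(k)|^4\Big)^{1/2}\le\max_k|\hat v(k)|.$$

So $\int_0^1|v-e^{i(2\pi kx+\varphi)}|^2dx\le K\eta$ for some $k$ and $\varphi$. By periodicity the same bound, with a larger constant, holds in $H$. ■

*Proof of Theorem 1.* Put $\delta=E_n^{\rm Silv}(f)$ and $L=\log(2nd/\varepsilon)$. Choose a Silvescu network $g$ of width $n$ with $\|f-g\|\le\delta+\varepsilon$. Replacing $g$ by the projection of $f$ onto the span of its neurons, we may assume $\|g\|\le1$. Apply Lemma 2, and note that $1/\tau\le e^{6L}$.

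For a center $p$ and a set $A$ of coordinates, put

$$\Phi_A(p)=\sum_{j\in A}\big(1-\|p_j\|_{L_1(\gamma)}^2\big),$$

and write $\Phi$ for the sum over all coordinates. Call an index $i$ *flat* if $\Phi(p^i)\le1320L$. Split $\sum c_i\chi_i=g_1+g_2$, where $g_1$ collects the flat terms.

*Step 1. Each flat term is concentrated near a plane wave.* Fix a flat term $\chi$ with center $p$. Let $u_j=p_j/|p_j|$, with value 1 where $p_j=0$. Then $\|p_j-u_j\|^2=2-2\|p_j\|_{L_1(\gamma)}$, so $\sum_j\|p_j-u_j\|^2\le2\Phi(p)$.

Equation (6) gives $[\chi]_{u,9/8}\le e^{KL}$. By Equation (4), $[\chi]_{u,8/9}\ge e^{-KL}$. Since $\chi$ has width $n^2$, Equation (10) forces

$$\sum_j\eta(u_j)^2\le KL.$$

By Lemma 4 and the Cauchy–Schwarz inequality, there are $e_j(x)=e^{i(w_jx+\varphi_j)}$ with

$$\sum_j\|u_j-e_j\|^2\le K\sum_j\eta(u_j)\le K\sqrt{dL}.$$

Write $\mathbf e=(e_1,\dots,e_d)$. A second use of Equation (6) gives $[\chi]_{\mathbf e,17/16}\le\exp(K(L+\sqrt{dL}))$.

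Let $\chi'$ be the spectral projection of $\chi$ onto $\{N_{\mathbf e}\le k\}$. Then $\|\chi-\chi'\|^2\le(16/17)^k[\chi]_{\mathbf e,17/16}$. So we can achieve

$$\|\chi-\chi'\|\le\varepsilon\tau^2$$

with an integer $k\le K\sqrt{dL}$. If $L>d$, we simply take $k=d$.

*Step 2. After a cutoff, the flat part has small Fourier norm.* Let $J=[-R-1,R+1]$ and $\zeta=\frac12\mathbf 1_J*\mathbf 1_{[-1,1]}$. Then $0\le\zeta\le1$, and $\zeta=1$ on $[-R,R]$. Choose $R\le K\sqrt L$ so that $\|1-\zeta\|\le\varepsilon\tau^2/(2d)$, and put $\zeta_d(x)=\prod_j\zeta(x_j)$.

For the term considered in Step 1, let $W_j$ be the span of $e_j$ and the functions $e^{\pm ia_{lj}x}$, $l\le n$. This space is translation invariant and has dimension at most $2n+1$. For a unit vector $v\in W_j$, the kernel $v(x+y)$ on $J\times[-1,1]$ thus has rank at most $2n+1$. Its $L_2$ norm for Lebesgue measure is at most $Ke^{(R+2)^2/4}\le e^{KL}$.

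The singular value decomposition gives $v(x+y)=\sum_l\alpha_l(x)\beta_l(y)$ on this rectangle, with

$$\sum_l\|\alpha_l\|_{L_2(dx)}\|\beta_l\|_{L_2(dy)}\le e^{KL}.$$

Extending the factors by zero, we have $\zeta v=\frac12\sum_l\alpha_l*\beta_l$. Plancherel's theorem now gives

$$\|\zeta v\|_\Gamma\le e^{KL}.\tag{13}$$

Let $G_j$ be the operator that fixes $e_j$ and multiplies functions orthogonal to $e_j$ by $\zeta$. It differs from multiplication by $\zeta$ by at most $\|1-\zeta\|$ in operator norm. Therefore $\tilde\chi=(\bigotimes_jG_j)\chi'$ satisfies $\|\tilde\chi-\zeta_d\chi\|\le2\varepsilon\tau^2$.

Complete each $e_j$ to an orthonormal basis of $W_j$. Then $\chi'$ is a combination of at most $(2nd+1)^k$ basis products, with coefficients of modulus at most 1. Each of these products has at most $k$ factors different from the $e_j$. By Equation (13), $\|\tilde\chi\|_\Gamma\le e^{KkL}$.

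Summing over the flat terms, we obtain a function $h_0$ with

$$\|h_0-\zeta_dg_1\|\le2\varepsilon,\qquad\|h_0\|_\Gamma\le C_0:=\exp(K\sqrt d\,L^{3/2}).\tag{14}$$

*Step 3. The other terms are small outside a set of small measure.* Choose a new partition $(A,B)$ uniformly at random. The summands of $\Phi$ lie in $[0,1]$, so Hoeffding's inequality gives $\mathbb P\{\Phi_A<\Phi/4\}\le e^{-\Phi/8}$. There are at most $n^4$ terms. We can therefore fix a partition for which $\Phi_A$ and $\Phi_B$ are at least $330L$ for every term that is not flat.

For such a term $\chi$, let $\psi=\chi/\|\chi(x_A,\cdot)\|$, with value 0 where the denominator vanishes. Deleting the coordinates in $B$ from $N_p$ increases $(4/5)^{N_p}$. For $S\subset A$, Minkowski's inequality gives $\|\int\psi\,\bar p_S\,d\gamma_S\|\le\|p_S\|_{L_1(\gamma)}$. Expanding as in Equation (5), we find

$$[\psi]_{p,4/5}\le\prod_{j\in A}\Big(\frac45+\frac15\|p_j\|^2_{L_1(\gamma)}\Big)\le e^{-66L}.$$

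By Equation (4),

$$\int\|\chi(x_A,\cdot)\|\,d\gamma_A=\langle\chi,\psi\rangle\le\tau^{-3}e^{-33L}.$$

Summing gives $\int\|g_2(x_A,\cdot)\|\,d\gamma_A\le\tau^{-5}e^{-33L}\le\varepsilon^3$.

Let $Z$ be the set of $x_A$ with $\|g_2(x_A,\cdot)\|\le\varepsilon$. Its complement has measure at most $\varepsilon^2$. Since $|f|\le1$, we have $\|f-\mathbf 1_Zf\|\le\varepsilon$ and $\|f-\zeta_df\|\le\varepsilon$. Now write

$$f-h_0=(f-\zeta_df)+\zeta_d(f-g)+\zeta_d(g-g_1-g_2)+\zeta_dg_2+(\zeta_dg_1-h_0).$$

Multiplying by $\mathbf 1_Z$ and using Equation (14), we obtain

$$\|f-\mathbf 1_Z(x_A)\,h_0\|\le\delta+7\varepsilon.\tag{15}$$

*Step 4. Removing the indicator.* View $\mathbf 1_Zh_0$ as a kernel in $x_A$ and $x_B$. The Fourier representation of $h_0$ shows that its singular values sum to at most $C_0$. A singular function in $x_B$ with singular value $s$ equals $s^{-1}$ times the integral of the kernel against a unit vector in $x_A$. Its Fourier norm is therefore at most $C_0/s$.

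Keep the singular functions with $s\ge\varepsilon^2/C_0$, and put $C_1=C_0^2/\varepsilon^2$. There are at most $C_1$ of them, and each has Fourier norm at most $C_1$. The discarded part of the kernel has norm at most $\varepsilon$. Let $\Pi_B$ be the projection onto the retained functions, acting in $x_B$. By Equation (15),

$$\|f-\Pi_Bf\|\le\delta+8\varepsilon.$$

Exchanging $A$ and $B$ in Steps 3 and 4 gives a projection $\Pi_A$ with the same properties. Then

$$\|f-\Pi_A\Pi_Bf\|^2=\|f-\Pi_Af\|^2+\|\Pi_A(f-\Pi_Bf)\|^2\le2(\delta+8\varepsilon)^2.$$

The function $\Pi_A\Pi_Bf$ is a combination of at most $C_1^2$ products of retained functions, with coefficients of modulus at most 1. Its real part $h$ therefore belongs to $\Gamma_{C_1^4}$.

Replacing $\varepsilon$ by $\varepsilon/12$ proves the first assertion. The second follows from Equation (1). ■

## 4 | FUNCTIONS FAR FROM $\Gamma_C$

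### 4.1 | Radial functions

*Proof of Theorem 2.* Let $\mathrm{He}_\alpha$ be the products of monic Hermite polynomials, so that $\|\mathrm{He}_\alpha\|^2=\alpha!$. Define

$$\ell_k=\sum_{|\alpha|=k}\frac{\mathrm{He}_{2\alpha}}{\alpha!},\qquad\tilde\ell_k=\sum_{|\alpha|=k}\frac{2^k\,\mathrm{He}_{2\alpha}}{(2\alpha)!}.$$

Each Hermite component of $f$ is rotation invariant and is determined by its leading homogeneous part. The leading part of $\ell_k$ is $|x|^{2k}/k!$. Hence

$$f=\sum_kc_k\ell_k,\qquad\int|\nabla f|^2d\gamma=\sum_k2k\,c_k^2\|\ell_k\|^2.$$

For small $y\ge0$, the generating function of the Hermite polynomials gives the convergent expansion in $L_2(\gamma)$

$$e^{yd}\prod_{j=1}^d\cos(\sqrt{2y}\,x_j)=\sum_{k\ge0}(-y)^k\,\tilde\ell_k .$$

The left side is a multiple of one Silvescu neuron. Take finite differences at the nodes $0,y,\dots,(n-1)y$ and let $y\to0$. This shows that every linear combination of $\tilde\ell_0,\dots,\tilde\ell_{n-1}$ is a limit of networks of width $n$.

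Each coefficient of $\tilde\ell_k$ lies between zero and the corresponding coefficient of $\ell_k$. The two coincide when $\alpha\in\{0,1\}^d$, and these indices contribute $2^k\binom dk$ to $\|\ell_k\|^2$. The full squared norm is the coefficient of $y^k$ in $(1-4y)^{-d/2}$, namely $2^kd(d+2)\cdots(d+2k-2)/k!$. Therefore

$$\frac{\|\ell_k-\tilde\ell_k\|^2}{\|\ell_k\|^2}\le1-\prod_{i=0}^{k-1}\frac{d-i}{d+2i}\le\min\Big\{1,\frac{3k^2}{2d}\Big\}\le\frac{2k}{\sqrt d}.$$

Components of different degrees are orthogonal, so

$$\Big\|f-\sum_{k<n}c_k\tilde\ell_k\Big\|^2\le\sum_{k<n}\frac{2k}{\sqrt d}\,c_k^2\|\ell_k\|^2+\sum_{k\ge n}\frac{2k}{2n}\,c_k^2\|\ell_k\|^2.$$

This is the required bound. ■

### 4.2 | Oscillating radial functions

*Proof of Theorem 3.* Let $\psi=e^{it|x|^2}$. For $0<t\le1/2$, convexity in $t^2$ gives $(1+4t^2)^{-1/4}\le1-t^2/2$. Hence

$$\|f_t\|^2\ge\tfrac12-\tfrac12(1+16t^2)^{-d/4}\ge\tfrac12-\tfrac12e^{-t^2d/2}.$$

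For a real function $g\ne0$ we have $|\langle g,f_t\rangle|\le|\langle g,\psi\rangle|$, and so

$$\|f_t-g\|^2\ge\frac12-\frac12e^{-t^2d/2}-\frac{|\langle g,\psi\rangle|^2}{\|g\|^2}.\tag{16}$$

For $u=e^{itx^2}$ we have $U_1u=e^{it}\cos(2tx)\,u$. The distance in $L_1[-1,1]$ from $\cos(2tx)$ to the constants is at least $\kappa t^2$, so $\eta(u)\ge\kappa t^2$. Equations (9) and (16) now give Equation (3).

For Equation (2), associate with each function $g$ the kernel $g((x+y)/\sqrt2)$. This is an isometry into $L_2(\gamma\otimes\gamma)$. Up to factors of modulus one that depend on $x$ or $y$ alone, the kernel of $\psi$ is $\prod_je^{itx_jy_j}$.

Let $\omega_0\ge\omega_1\ge\cdots$ be the squared singular values of one factor. They sum to 1. With four independent standard Gaussian variables,

$$\sum_i\omega_i^2=\mathbb E\,e^{it(x-x')(y-y')}=(1+4t^2)^{-1/2}.$$

Since $\omega_0^2\le\sum\omega_i^2\le\omega_0$, we get $t^2/2\le1-\omega_0\le2t^2$.

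The squared singular values of the whole kernel are the products $\omega_{i_1}\cdots\omega_{i_d}$. By Chernoff's inequality, those with fewer than $t^2d/4$ nonzero indices sum to at most $e^{-t^2d/16}$. Each of the others is at most $(2t^2)^{t^2d/4}$. Thus the $r$ largest sum to at most

$$e^{-t^2d/16}+r\,(2t^2)^{t^2d/4}.$$

Let $g$ be a ridge network of width $m$, and let $g_0$ be its projection onto the polynomials of degree below $d^2$. By rotation invariance, each ridge function projects to a polynomial in the same linear form. The kernel of $g_0$ therefore has rank at most $md^2$.

Also $\int|\nabla\psi|^2d\gamma=4t^2d\le d$. So the Hermite components of $\psi$ of degree at least $d^2$ have total squared norm at most $1/d$. Treating $g_0$ and $g-g_0$ separately and applying the Cauchy–Schwarz inequality, we obtain

$$|\langle g,\psi\rangle|^2\le\|g\|^2\Big(e^{-t^2d/16}+md^2(2t^2)^{t^2d/4}+\frac1d\Big).$$

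Equation (16) completes the proof. ■

*Proof of the Corollary.* Apply Theorem 1 with $\varepsilon=1/20$. Since $\sqrt2/4+1/10<1/2$, this gives all the upper bounds.

For the lower bounds, fix $0<\varepsilon<1$ and take $t^2=\varepsilon^2/(4\sqrt d)$. Then $\int|\nabla f_t|^2d\gamma\le\varepsilon^2\sqrt d$, and Theorem 2 gives

$$E_n^{\rm Silv}(f_t)\le\varepsilon\qquad\text{for } n\ge\sqrt d/2 .$$

On the other hand, $(2t^2)^{t^2d/4}\le d^{-\varepsilon^2\sqrt d/32}$. By Equation (2), as $d\to\infty$,

$$E_m^{\rm ridge}(f_t)^2\ge\tfrac12-o(1)\qquad\text{for } m\le d^{\varepsilon^2\sqrt d/33}.$$

The choice $\varepsilon=1/4$ gives the lower bounds on the width.

Finally, suppose that $f_t$ is within $1/2$ of $\Gamma_C$. Equation (1) gives $E_m^{\rm ridge}(f_t)\le0.6$ for $m=\lceil100C^2\rceil$. Since $0.6^2<1/2$, the lower bound on $C$ follows. ■

Equation (3) also shows that the term $1/\sqrt d$ in Theorem 2 is needed. Suppose $\log(2n)\le\kappa d$, and choose $t^4d=K\log(2n)$ with $K$ large. Then $E_n^{\rm Silv}(f_t)^2\ge1/4$, while $\int|\nabla f_t|^2d\gamma\le K\sqrt{d\log(2n)}$. In this range, the factor in Theorem 2 cannot be replaced by anything smaller than $\kappa/\sqrt{d\log(2n)}$.

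### 4.3 | Examples outside the assumptions

Neither hypothesis of Theorem 1 can simply be deleted.

*An unbounded target.* The function $f=x_1\cdots x_d$ has norm 1 and is the limit of $a^{-d}\prod_j\sin(ax_j)$ as $a\to0$. Thus $E_1^{\rm Silv}(f)=0$. Its kernel $f((x+y)/\sqrt2)$ has $2^d$ equal nonzero singular values, while the kernel of a cosine neuron has rank at most 2. Hence $E_m^{\cos}(f)^2\ge1-2m/2^d$.

*A discrete input distribution.* Let $x_j=\frac\pi4+\frac\pi2(y_j+y_j')$ with independent fair bits $y_j,y_j'$. The single neuron $\prod_j\sqrt2\cos x_j$ then takes the values $\pm1$, and as a function of $(y,y')$ it is a Hadamard matrix. The same rank argument gives the same lower bound for this distribution.

## 5 | CONCLUSION

For bounded targets and Gaussian inputs, Silvescu's network is more powerful than standard two-layer networks, and the size of the difference is now known up to a factor $\sqrt{\log d}$ in the exponent. It imitates any cosine network with $d$ times as many neurons. Imitating a Silvescu network of polynomial width at fixed accuracy takes, in the worst case, between $\exp(\Omega(\sqrt d\log d))$ and $\exp(O(\sqrt d\log^{3/2}d))$ standard neurons.

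The advantage depends on cancellation between large output weights. A Silvescu network with $\sum|c_k|\le C$ belongs to $\Gamma_C$, so by Equation (1) a polynomial bound on the weights removes any superpolynomial gain. Our results concern the existence of approximations and do not show that training finds them.

Two questions remain open. The first is the exact power of the logarithm in the Corollary. The second is whether Theorem 1 holds for the uniform distribution on a cube, where the translations used in Lemma 3 leave the domain.
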